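\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Even}{\mathsf{E}}
\newcommand{\Odd}{\mathsf{O}}
\newcommand{\Cut}{\textsc{Cut}}
\newcommand{\Sep}{\textsc{Sep}}
\newcommand{\Compose}{\textsc{Compose}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Separating Dominions of Size $p$ in Time $2^{p^{o(1)}}$,\\
Independently of the Size of the Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recursive quasipolynomial algorithm for parity games rests on a procedure
that separates small dominions: given a bound $p$, it names a winner for each
vertex, and it is right whenever the vertex lies in a dominion of at most $p$
vertices. Its cost grows with the size of the game, while exhaustive local
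search takes time exponential in $p$. We give a deterministic algorithm that,
given $p$, a vertex, and local access to the game, performs this separation in
$2^{2^{O(\sqrt{\log p\,\log\log p})}}=2^{p^{o(1)}}$ steps. The bound does not
depend on the number of vertices, the number of priorities, or the out-degree.
In contrast, deciding whether the vertex lies in an Even dominion of size at
most $p$ needs $2^{\Omega(p)}$ steps in the same model. The algorithm also
computes interpolants from dag-like refutations of size $S$ in resolution over
parities, in time $2^{S^{o(1)}}$.
\end{abstract}

\section{Introduction}

In a parity game two players, Even and Odd, move a token forever through a
graph whose vertices carry integer priorities. The parity of the largest
priority that keeps recurring names the winner. A \emph{dominion} of a player
is a set of vertices inside which that player can both confine the token and
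win.

The games that arise in verification are usually described by programs or
circuits, and are far too large to be written down. Often only the winner of
one vertex is wanted, and the reason for the win may be a small dominion. This
motivates local, or on-the-fly, solvers~\cite{SS98,FL10,LWW22}, which generate
vertices as they need them. One would like the cost of such a solver to be
governed by the size of the dominion alone.

For explicitly given games, Calude et al.~\cite{CJKLS17} obtained
quasipolynomial time, and polynomial-time algorithms have recently been
announced; see Comin~\cite{Com26} for explicit bounds and for the underlying
work of OpenAI and of Hajiaghayi and Mittal. These algorithms read the whole
game. As far as we know, the best published bound that depends only on the size
$p$ of the dominion is that of exhaustive search, as used by Jurdzi\'nski,
Paterson, and Zwick~\cite{JPZ08}. It is exponential in $p$, even for out-degree
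two. If the task is to \emph{detect} a small dominion, exponential time is
unavoidable (Lemma~\ref{lem:detect}).

Parys~\cite{Par19} and Lehtinen, Parys, Schewe, and Wojtczak~\cite{LPSW22}
identified a weaker task, which is to \emph{separate} the small dominions. For
one vertex $v$ and a given bound $p$, it reads as follows.
\begin{quote}
Answer Even if $v$ lies in an Even dominion of size at most $p$. Answer Odd if
$v$ lies in an Odd dominion of size at most $p$. Otherwise, answer arbitrarily.
\end{quote}
Their procedure makes a number of recursive calls that depends only on $p$ and
on the number of priorities. Each call, however, computes attractors in the
whole game.

We show that this task can be carried out deterministically in
\[
  2^{2^{O(\sqrt{\log p\,\log\log p})}}=2^{p^{o(1)}}
\]
steps, given only local access to the game, which may even be infinite
(Theorem~\ref{thm:parity}). The bound is eventually smaller than
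$2^{p^\delta}$ for every $\delta>0$, but it is not quasipolynomial. The
algorithm needs $p$ as an input and does not produce a dominion;
Lemma~\ref{lem:detect} explains why.

The main step concerns games of finite duration, in which the winner has a
strategy that reaches at most $w$ positions at each time. Suppose that we can
handle $h$ moves while asking for the winners of at most $N$ final positions.
Composing this procedure $m$ times in the obvious way asks about $N^m$
positions. For $m\le w\le N$, we reduce this number to $N^{O(\log w)}$, at the
price of a factor $N^{O(m^2)}$ in time. The extra time does not affect the
number of questions, so the construction can be iterated. Underneath it is a
recursion with three calls: one advances the play, and two repeat the current
position after revealing a choice of only one player. An elementary inequality
shows that this recursion can fail only if the fractional strategies of the two
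players are concentrated on common final positions. There are few such
positions, and we ask about them.

To pass from parity games to games of finite duration, we construct a
separating automaton of quasipolynomial size that gives its verdict after
$O(p^4)$ letters. The result on games of finite duration also has a consequence
in proof complexity. We show that resolution over parities, with no restriction
on the shape of the refutation, admits interpolation in time $2^{S^{o(1)}}$,
where $S$ is the size of the refutation (Theorem~\ref{thm:interp}).

\section{Preliminaries}

A \emph{parity game} is played on a directed graph, finite or infinite, in which
each vertex $v$ has an owner, a positive integer priority $\pi(v)$, and at least
one successor. The owner of the current vertex chooses the next one. An infinite
play that stays in a finite set is won by Even if the largest priority visited
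infinitely often is even, and by Odd otherwise. No other plays will matter. A
finite set $D$ is a \emph{dominion} of a player $\wp$ if, from each vertex of
$D$, this player has a strategy all of whose plays stay in $D$ and are won by
$\wp$. By positional determinacy~\cite{EJ91}, one positional strategy then works
from all vertices of $D$.

\emph{Local access} to a game means that, for a vertex already known, we can
obtain its owner, its priority, and its $i$th successor, or learn that there is
none. Successors are listed without repetitions. Each of these operations counts
as one step, as does testing two vertices for equality, comparing two
priorities, or finding the parity of a priority. All other work is counted in
bit operations. Logarithms are binary.

\begin{lem}\label{lem:detect}
Let $p\ge4$. A deterministic algorithm with local access needs $2^{\Omega(p)}$
steps, in the worst case, to decide whether a vertex lies in an Even dominion of
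size at most $p$. The same holds for finding such a dominion when one is
promised to exist.
\end{lem}

\begin{proof}
Take a complete binary tree of depth $p-3$, with every leaf leading to its own
cycle of length two. Even owns all vertices, and all priorities are $1$. Even
has no nonempty dominion. If the priorities on one cycle are changed to $2$,
this cycle and the branch leading to it form a dominion of size $p$, and every
nonempty Even dominion contains this cycle. An adversary can report priority $1$
on the first $2^{p-3}-1$ cycles that the algorithm inspects.
\end{proof}

The same adversary shows that an algorithm that finds the winner in all games
cannot be fast on all games with a small dominion.

Most of our work takes place in \emph{layered arenas}. Their vertices, which we
call \emph{nodes}, have owners but no priorities. They are arranged in layers
$0,1,2,\dots$, and every edge leads from a layer to the next one. Every node has
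a successor, and access is again local.

Fix a \emph{width} $w\ge2$, and let $u$ be a node of layer $t$. A \emph{tube} of
a player $\wp$ from $u$, of \emph{span} $h$, is a set $A\ni u$ of nodes of the
layers $t,\dots,t+h$ such that
\begin{itemize}
\item $A$ has at most $w$ nodes in each layer, and
\item each node of $A$ outside layer $t+h$ has some successor in $A$ if it
belongs to $\wp$, and has all its successors in $A$ otherwise.
\end{itemize}
A \emph{colouring} assigns a player to each node of layer $t+h$. The tube is
\emph{winning} if all its nodes in that layer have colour $\wp$.

An \emph{$(h,N)$-separator} is a deterministic algorithm that receives a node
$u$ and an oracle for a colouring of the layer $h$ steps ahead. It asks for the
colours of at most $N$ nodes and returns a player. It must return $\wp$ whenever
$\wp$ has a winning tube from $u$ of span $h$. The parameter $N$ limits only the
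questions about colours, not the exploration of the arena.

Three short lemmata prepare the construction.

\begin{lem}\label{lem:base}
There is a $(1,w)$-separator that runs in time polynomial in $w$.
\end{lem}

\begin{proof}
If $u$ has more than $w$ successors, the opponent of its owner has no tube, so
we return the owner. Otherwise we ask for the colours of all successors. We
return the owner if one of them has the owner's colour, and the opponent if none
does.
\end{proof}

\begin{lem}\label{lem:block}
Suppose that an $(h,N)$-separator returns Odd on $u$, and let $Q$ be the set of
nodes for which it received the answer Odd. Then every Even tube from $u$ of
span $h$ meets $Q$. The same holds with the players exchanged.
\end{lem}

\begin{proof}
Give the colour Even to every node outside $Q$. The run of the separator does
not change, so Even has no winning tube for this colouring.
\end{proof}

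The third lemma is an inequality of hypercontractive type; see Ahlswede and
G\'acs~\cite{AG76} for the general theory.

\begin{lem}\label{lem:ineq}
Let $R\ge4$, $\varepsilon=1/(4\lceil\log R\rceil)$, and
$s=(1+\varepsilon)/2$. For all $\alpha,\beta\in[0,R]$,
\[
  (\alpha\beta)^s+\alpha^s+\beta^s\le 3+2s(\alpha+\beta-2).
\]
\end{lem}

\begin{proof}
Put $q=1/s$. Then $1<q<2$ and $2-q\le2\varepsilon$, so $R^{2-q}\le\sqrt2$.
The function $g(x)=2x^{q-1}-x-1$ is concave, with $g(1)=0$ and
$g(R)\ge\sqrt2R-R-1>0$. Hence $g\le0$ on $[0,1]$ and $g\ge0$ on $[1,R]$. For
$x\in[0,R]$ we therefore have $\int_1^x g\ge0$, that is,
\[
  x^2/2+x\le 3/2+2s(x^q-1).
\]
Add the instances $x=\alpha^s$ and $x=\beta^s$, and use
$(\alpha\beta)^s\le(\alpha^{2s}+\beta^{2s})/2$.
\end{proof}

We also use the fact that linear programs and convex quadratic programs with
rational data can be solved exactly in time polynomial in their bit
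length~\cite{Kha79,KTK79}. In particular, a Farkas certificate for an infeasible
system of linear inequalities can be found in polynomial time.

\section{Finding a cut}\label{sec:cut}

In this section and the next, $\Sep$ is an $(h,N)$-separator with running time
at most $T$, and $m$ is an integer with $2\le m\le w\le N$. Our aim is a
separator of span $mh$. We set
\[
  K=9m,\qquad \eta=\frac1{4K},\qquad R=\frac N\eta,\qquad
  \lambda_k=1+4k\eta\quad(0\le k\le K),
\]
so that $\lambda_K=2$. The numbers $\varepsilon$ and $s$ are those of
Lemma~\ref{lem:ineq} for this $R$.

Fix the input node $u_0$, in layer $t_0$. The layers
$t_0+h,t_0+2h,\dots,t_0+mh$ are the \emph{checkpoints}, and the nodes of the
last one are the \emph{leaves}. A node of layer $t_0+(m-i)h$ has \emph{height}
$i$. Unless stated otherwise, a tube now means a tube from $u_0$ of span $mh$.

\subsection{The algorithm}

A \emph{vector} is a nonnegative rational function, with finite support, on the
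nodes of the checkpoints. We write $e_v$ for the unit vector at $v$. An
\emph{Even cut at $u$} is a vector $y$, with entries at most $1$, such that
\[
  \sum_{v\in A}y_v\ge1\qquad\text{for every Even tube $A$ that contains $u$.}
\]
Odd cuts are defined in the same way. For a checkpoint node $c$, the vector
$e_c$ is a cut at $c$ for both players.

The procedure $\Cut(u,k,a,b)$ receives a node $u$, which is $u_0$ or a
checkpoint node, a recursion budget $k\le K$, and two vectors. We think of $a_v$
as a guess for the probability that a random Even tube contains $v$, and of
$b_v$ as the corresponding guess for Odd. The procedure looks for an Even cut
$y$ with $\ip ya\le\lambda_k$, or an Odd cut $z$ with $\ip zb\le\lambda_k$. It
is allowed to fail.

Suppose that $u$ is not a leaf and $k\ge1$. Let $U$ be the union of the supports
of $a$ and $b$. Let $C$ be the set of nodes $c$ of the next checkpoint with
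$a_cb_c>0$, and put $\tau=\lambda_{k-1}+\eta$. For each node $c$ of the next
checkpoint, the call keeps a set $Y_c$ of Even cuts and a set $Z_c$ of Odd cuts.
Initially both are $\{e_c\}$, and they change only for $c\in C$.

\paragraph{Splitting the guesses.}
The procedure seeks one probability distribution $\nu$ on $C$ along which both
guesses can be split. Let $P$ be the polytope in the variables
$\nu_c,X_{cv},X'_{cv}$, for $c\in C$ and $v\in U$, defined by
\begin{gather}
  \nu_c\ge0,\qquad \sum_{c}\nu_c=1,\qquad
  0\le X_{cv}\le R\nu_c,\qquad 0\le X'_{cv}\le R\nu_c,\label{eq:box}\\
  \sum_v y_va_vX_{cv}\ge\tau\nu_c\quad(y\in Y_c),\qquad
  \sum_v z_vb_vX'_{cv}\ge\tau\nu_c\quad(z\in Z_c),\label{eq:cuts}\\
  \sum_c X_{cv}\le1,\qquad \sum_c X'_{cv}\le1.\label{eq:budget}
\end{gather}
This is Balas's description of the convex hull of a union of
polytopes~\cite{Bal79}, together with the budget constraints~\eqref{eq:budget}.
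Given a point of $P$, let $C^+=\{c\in C:\nu_c\ge\eta/|C|\}$. For $c\in C^+$, let
$\alpha_{cv}$ and $\beta_{cv}$ be $X_{cv}/\nu_c$ and $X'_{cv}/\nu_c$, rounded up
to multiples of $\eta$. They lie in $[0,R]$, because $R$ is a multiple of
$\eta$. The \emph{guesses conditioned on $c$} are the vectors with support in
$U$ given by
\[
  a^c_v=\alpha_{cv}a_v,\qquad b^c_v=\beta_{cv}b_v.
\]
They are tested by three recursive calls, and any cut found is used to shrink
$P$ or is returned at once.

\begin{algorithm}[ht]
\caption{$\Cut(u,k,a,b)$}\label{alg:cut}
\begin{algorithmic}[1]
\IF{$u$ is a leaf}
  \STATE \textbf{if} $a_u\le1$ \textbf{then return} the Even cut $e_u$
  \STATE \textbf{if} $b_u\le1$ \textbf{then return} the Odd cut $e_u$
  \STATE \textbf{fail}
\ENDIF
\STATE \textbf{if} $k=0$ \textbf{then fail}
\WHILE{$P\ne\emptyset$}
  \STATE $(\nu,X,X'):=$ the point of $P$ of least Euclidean norm
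  \FORALL{$c\in C^+$}
    \STATE $r_1:=\Cut(c,k-1,a^c,b^c)$
    \STATE $r_2:=\Cut(u,k-1,a^c,b)$
    \STATE $r_3:=\Cut(u,k-1,a,b^c)$
    \STATE \textbf{if} $r_2$ is an Odd cut \textbf{then return} $r_2$
    \STATE \textbf{if} $r_3$ is an Even cut \textbf{then return} $r_3$
    \STATE add the Even cuts among $r_1,r_2$ to $Y_c$, and the Odd cuts among
           $r_1,r_3$ to $Z_c$
  \ENDFOR
  \STATE \textbf{if} every call in this iteration failed \textbf{then fail}
\ENDWHILE
\STATE colour the next checkpoint, and run $\Sep$ on $u$ with this colouring
\STATE \textbf{return} the combined cut
\end{algorithmic}
\end{algorithm}

It remains to specify the last two lines of Algorithm~\ref{alg:cut}.

\paragraph{The colouring.}
For $c\in C$ define
\[
  B_c=\Bigl\{\alpha\in[0,R]^U:\ \sum_v y_va_v\alpha_v\ge\tau
      \text{ for all }y\in Y_c\Bigr\},
\]
and define $B'_c$ likewise from $b$ and $Z_c$. When $P$ is empty, compute a
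Farkas certificate, and let $\xi,\xi'\ge0$ be its multipliers for the two
families of constraints in~\eqref{eq:budget}. Writing $\one$ for the all-ones
vector on $U$, we have
\begin{equation}\label{eq:farkas}
  \ip\xi{\alpha-\one}+\ip{\xi'}{\beta-\one}>0
  \qquad\text{for all }c\in C,\ \alpha\in B_c,\ \beta\in B'_c.
\end{equation}
Indeed, the point with $\nu_c=1$, $X_{cv}=\alpha_v$, $X'_{cv}=\beta_v$, and all
other variables zero satisfies \eqref{eq:box} and~\eqref{eq:cuts}. It must
therefore violate the weighted sum of the constraints~\eqref{eq:budget}.

Colour $c\in C$ Odd if $\ip\xi{\alpha-\one}>0$ for all $\alpha\in B_c$, which is
decided by a linear program. Colour it Even otherwise; in that case
\eqref{eq:farkas} gives $\ip{\xi'}{\beta-\one}>0$ for all $\beta\in B'_c$.
Colour a node $c\notin C$ Odd if $a_c=0$. Colour it Even otherwise; in that case
$b_c=0$. The properties guaranteed by the two colours are thus symmetric.

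\paragraph{The combined cut.}
Suppose that $\Sep$ returns Odd, and let $Q$ be the set from
Lemma~\ref{lem:block}. By linear programming, choose for each $c\in Q$ a convex
combination $y^c$ of the vectors in $Y_c$, so that the coordinatewise maximum
$y=\max_{c\in Q}y^c$ minimises $\ip ya$. If $Q$ is empty, take $y=0$. Round the
entries of $y$ up to multiples of $2^{-j}$, where $j\ge0$ is least such that
$2^j$ is at least both $\|a\|_1/\eta$ and the size of the support of $y$. Return
the result as an Even cut. If $\Sep$ returns Even, construct an Odd cut from $b$
and the sets $Z_c$ in the same way.

\subsection{Correctness}

We first check that the answers are sound, and then show that a failure forces
the two guesses to overlap.

\begin{lem}\label{lem:sound}
If $\Cut(u,k,a,b)$ returns $y$ as an Even cut, then
\begin{enumerate}
\item[(i)] $y$ is an Even cut at $u$,
\item[(ii)] $\|y\|_1\le(N+1)^k$, and
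\item[(iii)] $\ip ya\le\lambda_k$.
\end{enumerate}
The same holds for Odd cuts, with $b$ in place of $a$.
\end{lem}

\begin{proof}
We use induction on $k$, and treat Even cuts only. The case of a leaf is
immediate. If $r_3$ is returned, the claim follows from the induction
hypothesis, since that call has the same $u$ and $a$. Consider now a combined
cut.

For (i), let $A$ be an Even tube that contains $u$. Its restriction to the
layers from that of $u$ to the next checkpoint is a tube from $u$ of span $h$.
By Lemma~\ref{lem:block}, $A$ contains some $c\in Q$. Each member of $Y_c$ is a
cut at $c$ or at $u$, so its entries on $A$ sum to at least $1$. The same is then
true of $y^c$, and of $y\ge y^c$. Convex combinations, maxima, and the rounding
all keep the entries at most $1$.

For (ii), we have $|Q|\le N$, and rounding adds at most $1$ to the norm. So
$\|y\|_1\le N(N+1)^{k-1}+1\le(N+1)^k$.

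For (iii), we claim that $\ip ya\le\tau(1+\eta)$ before rounding. This suffices,
because $\tau\le2$ and rounding adds at most $\eta$, giving at most
$\tau+3\eta=\lambda_k$. By linear programming duality, the unrounded value is
the maximum of $\sum_{c\in Q}\mu_c$ over numbers $\mu_c$ and nonnegative vectors
$f^c$ such that
\[
  \sum_{c\in Q}f^c\le a,\qquad
  \ip{y'}{f^c}\ge\mu_c\quad(c\in Q,\ y'\in Y_c).
\]
Suppose that this maximum exceeds $\tau(1+\eta)$, and fix an optimal solution.
Let $Q'=\{c\in Q:\mu_c\ge\tau/R\}$ and $\sigma=\sum_{c\in Q'}\mu_c$. The omitted
terms sum to at most $N\tau/R=\eta\tau$, so $\sigma>\tau$.

Take $c\in Q'$. Since $e_c\in Y_c$, we have $a_c\ge f^c_c\ge\mu_c>0$. As $c$ is
coloured Odd, it follows that $c\in C$. Define
$\alpha^c_v=\tau f^c_v/(\mu_ca_v)$ when $a_v>0$, and $\alpha^c_v=0$ otherwise.
Then $\alpha^c_v\le\tau/\mu_c\le R$, and for $y'\in Y_c$ we have
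$\sum_v y'_va_v\alpha^c_v=\tau\ip{y'}{f^c}/\mu_c\ge\tau$. Thus
$\alpha^c\in B_c$, and the colour of $c$ gives $\ip\xi{\alpha^c-\one}>0$. On the
other hand,
\[
  \sum_{c\in Q'}\frac{\mu_c}\sigma\,\alpha^c\le\frac\tau\sigma\,\one\le\one.
\]
The left-hand side is a convex combination and $\xi\ge0$, so this is a
contradiction.
\end{proof}

We measure the overlap of two guesses by
\[
  \Phi(a,b)=\sum_{v\text{ a leaf}}(a_vb_v)^s .
\]
The algorithm never computes this quantity. It matters that $s>1/2$: vectors of
bounded total mass then have small overlap if they are spread thinly enough,
even when they are equal.

\begin{lem}\label{lem:fail}
If $\Cut(u_0,K,a,b)$ fails, then $\Phi(a,b)\ge1/4$.
\end{lem}

\begin{proof}
Let $\varphi(i,k)$ be the probability of at least $i$ successes in $k$
independent trials, each with success probability $1/3$. For $i,k\ge1$,
\begin{equation}\label{eq:binom}
  3\varphi(i,k)=\varphi(i-1,k-1)+2\varphi(i,k-1).
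\end{equation}
We prove by induction on $k$ that, if $u$ has height $i$ and $\Cut(u,k,a,b)$
fails, then
\begin{equation}\label{eq:claim}
  \Phi(a,b)\ge(1-2\eta)^k\varphi(i,k).
\end{equation}
If $i=0$, failure means $a_u,b_u>1$, so $\Phi(a,b)>1$. If $i>0$ and $k=0$, the
right-hand side is zero.

Otherwise, consider the iteration in which all calls failed. Set
$\alpha_{cv}=\beta_{cv}=0$ for $c\in C\setminus C^+$. By \eqref{eq:budget},
both $\sum_c\nu_c\alpha_{cv}$ and $\sum_c\nu_c\beta_{cv}$ are at most $1+\eta$.
Since $s\le3/4$, Lemma~\ref{lem:ineq} gives, for each $v\in U$,
\[
  \sum_{c\in C}\nu_c
  \bigl((\alpha_{cv}\beta_{cv})^s+\alpha_{cv}^s+\beta_{cv}^s\bigr)
  \le3+4s\eta\le3(1+\eta).
\]
Multiplying by $(a_vb_v)^s$ and summing over the leaves in $U$, we get
\[
  \sum_{c\in C^+}\nu_c\bigl(\Phi(a^c,b^c)+\Phi(a^c,b)+\Phi(a,b^c)\bigr)
  \le3(1+\eta)\Phi(a,b).
\]
The three terms in the bracket belong to failed calls at heights $i-1$, $i$, and
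$i$. Also, $\sum_{c\in C^+}\nu_c\ge1-\eta$. By the induction hypothesis
and~\eqref{eq:binom}, the left-hand side is at least
$3(1-\eta)(1-2\eta)^{k-1}\varphi(i,k)$. As $(1-\eta)/(1+\eta)\ge1-2\eta$, this
proves~\eqref{eq:claim}.

Finally, $(1-2\eta)^K\ge1-2K\eta=1/2$. The number of successes in $K=9m$ trials
has mean $3m$ and variance $2m$, so Chebyshev's inequality gives
$\varphi(m,K)\ge1-2m/(2m)^2\ge1/2$.
\end{proof}

\subsection{Analysis}

Consider an iteration of the \textbf{while} loop that neither returns nor fails.
It adds a cut for some $c\in C^+$, say $y$ to $Y_c$; the other case is
symmetric. By Lemma~\ref{lem:sound}, the current point satisfies
\[
  \sum_v y_va_vX_{cv}\le\nu_c\ip y{a^c}\le\nu_c\lambda_{k-1}
  \le\tau\nu_c-\eta^2/|U|.
\]
The coefficient vector of the new constraint has norm at most $\|a\|_1+2$. Hence
the current point $x$ is at distance at least
\[
  \delta=\frac{\eta^2}{|U|\,(\|a\|_1+\|b\|_1+2)}
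\]
from every point $x'$ of the new polytope. Since $x$ has least norm in the old
polytope, which contains the new one, we have
$\|x'\|_2^2\ge\|x\|_2^2+\|x'-x\|_2^2\ge\|x\|_2^2+\delta^2$. All coordinates of a
point of $P$ lie in $[0,1]$, and their sum is at most $1+2|U|$. So there are at
most $1+(1+2|U|)/\delta^2$ iterations.

Assume that, in the initial call, the support sizes, the entries, and the bit
lengths of $a$ and $b$ are all $N^{O(m)}$. Supports do not grow in the
recursion. At each level, an entry is multiplied by at most $R$ and gains
$O(\log N)$ bits. Since $R=N^{O(1)}$ and the depth is at most $9m$, the
assumption holds in every call. Each call thus makes $N^{O(m)}$ direct recursive
calls, and there are $N^{O(m^2)}$ calls altogether. Each runs $\Sep$ at most
once.

A node in the support of a cut either lies in the initial set $U$ or was asked
about by one of these runs. Cuts therefore have supports of size $N^{O(m^2)}$,
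and their entries have $O(m^2\log N)$ bits, by the choice of rounding. All linear
and quadratic programs that we solve consequently have bit length $N^{O(m^2)}$.
We have shown the following.

\begin{lem}\label{lem:cuttime}
If the support sizes, entries, and bit lengths of $a$ and $b$ are $N^{O(m)}$,
then $\Cut(u_0,K,a,b)$ runs in time $N^{O(m^2)}\cdot T$.
\end{lem}

The procedure supplies its own colourings to $\Sep$. It asks no question about
the colouring of the leaves that is given to the new separator.

\section{Separators of large span}\label{sec:compose}

We now turn cuts into a separator of span $mh$, and then iterate.

\subsection{The algorithm}

We try to learn a winning tube of each player, using multiplicative updates in
the manner of Littlestone's Winnow~\cite{Lit88}. A player who has a winning tube
can receive only a limited number of cuts. Put
\[
  W=mw,\quad \Delta=12W,\quad L=(N+1)^K,\quad
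  J=2W\lceil\log(\Delta L)\rceil+1,\quad
  \theta=\frac{(16\Delta)^{-2/\varepsilon}}{2\Delta}.
\]
The number $2/\varepsilon$ is an integer, so $\theta$ is rational.

For each player $\wp$ and each checkpoint node $v$ we keep a weight
$\omega^\wp_v$, initially $1$. Only weights different from $1$ are stored. They
determine a number and a vector,
\[
  \Psi^\wp=\Delta L+\sum_v(\omega^\wp_v-1),\qquad
  x^\wp_v=\begin{cases}
    \Delta\,\omega^\wp_v/\Psi^\wp&\text{if }\omega^\wp_v\ge2,\\
    0&\text{otherwise.}
  \end{cases}
\]
Since $\omega\le2(\omega-1)$ for $\omega\ge2$, we have
$\|x^\wp\|_1\le2\Delta$. A leaf is \emph{lost} for $\wp$ if we have asked for
its colour and the answer was the opponent of $\wp$.

\begin{algorithm}[ht]
\caption{$\Compose(u_0)$}\label{alg:compose}
\begin{algorithmic}[1]
\LOOP
  \STATE ask for the colour of every leaf $v$ with $x^\Even_v\ge\theta$
  \STATE $a:=x^\Even$, with the entries at leaves lost for Even set to $0$
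  \STATE $b:=x^\Odd$, with the entries at leaves lost for Odd set to $0$
  \STATE $y:=\Cut(u_0,K,a,b)$; let $\wp$ be the player whose cut this is
  \STATE multiply $\omega^\wp_v$ by $1+y_v$, for every $v$ not lost for $\wp$
  \STATE \textbf{if} $\wp$ has now received $J$ cuts \textbf{then return} the
         opponent of $\wp$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Correctness}

\begin{lem}\label{lem:compose}
The call to $\Cut$ in Algorithm~\ref{alg:compose} never fails. The algorithm
stops within $2J$ rounds, and it returns $\wp$ whenever $\wp$ has a winning tube
from $u_0$ of span $mh$.
\end{lem}

\begin{proof}
A leaf whose colour is known is lost for one of the players, so $a_vb_v=0$.
Every other leaf has $a_v<\theta$ and $b_v\le2\Delta$. By the Cauchy--Schwarz
inequality,
\[
  \Phi(a,b)\le(2\Delta\theta)^{\varepsilon/2}\sum_v\sqrt{a_vb_v}
  \le\frac1{16\Delta}\cdot2\Delta=\frac18.
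\]
By Lemma~\ref{lem:fail}, the call does not fail. Each round therefore gives a
cut to one of the players, and the bound on the number of rounds follows.

Suppose that Even has a winning tube $A$; the argument for Odd is the same. We
omit the superscript $\Even$. When Even receives a cut $y$, the number $\Psi$
increases by the sum of $\omega_vy_v$ over the nodes not lost for her. Split
this sum according to whether $\omega_v<2$. By Lemma~\ref{lem:sound}, it is at
most
\[
  2\|y\|_1+\frac\Psi\Delta\ip ya\le2L+\frac{2\Psi}\Delta
  \le\frac{4\Psi}\Delta=\frac\Psi{3W}.
\]
After $j$ Even cuts we thus have
$\Psi\le\Delta L\,e^{j/(3W)}\le\Delta L\,2^{j/(2W)}$.

No node of $A$ is ever lost for Even. Each Even cut therefore multiplies the
product of the weights of the checkpoint nodes of $A$ by at least
$1+\sum_{v\in A}y_v\ge2$. There are at most $W$ such nodes, so after $j$ cuts
one of them has weight at least $2^{j/W}$. Every weight is at most $\Psi$.
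Comparing the two bounds gives $j\le2W\log(\Delta L)<J$. Hence the algorithm
does not return Odd.
\end{proof}

\subsection{Analysis}

Each round asks for at most $2\Delta/\theta$ colours. The total is at most
\[
  8J\Delta^2(16\Delta)^{8\lceil\log R\rceil}=N^{O(\log w)},
\]
because $\Delta\le12w^2$, $R=N^{O(1)}$, and $J=O(w^3\log N)$.

A weight can reach $2$ only after the corresponding entries of the received cuts
have summed to at least $\ln2>1/2$. So each of $x^\Even,x^\Odd$ has a support of
size at most $2JL=N^{O(m)}$. Their entries are at most $2\Delta$. Each weight is
a product of at most $J$ dyadic numbers with $O(m^2\log N)$ bits, so the
requirement on bit lengths in Lemma~\ref{lem:cuttime} is met as well. This gives
the composition step.

\begin{lem}\label{lem:step}
There is an absolute constant $\kappa$ such that, for $2\le m\le w\le N$, an
$(h,N)$-separator with running time $T$ yields an
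$(mh,N^{\kappa\log w})$-separator with running time $N^{\kappa m^2}\cdot T$.
\end{lem}

We take $\kappa\ge2$ to be an integer. Let $4\le n\le w$, and round $w$ up to a
power of two; a separator for a larger width is also one for a smaller width.
Choose
\[
  m=2^{\lceil\sqrt{\log n\,\log\log w}\,\rceil},\qquad
  \ell=\lceil\log n/\log m\rceil .
\]
Then $2\le m\le w$. Start from Lemma~\ref{lem:base}, and apply
Lemma~\ref{lem:step} $\ell$ times. After $j$ applications the span is $m^j$, and
the bound $N_j$ on the number of questions satisfies
$\log N_j=(\kappa\log w)^j\log w$. The final running time $T_\ell$ satisfies
\[
  \log T_\ell\le O(\log w)+\kappa m^2\sum_{j<\ell}\log N_j
  =O\bigl(m^2(\kappa\log w)^\ell\bigr).
\]
Thus $\log\log T_\ell=O(\log m+\ell\log\log w)$, where
$\ell\le1+\sqrt{\log n/\log\log w}$. The span $m^\ell$ is at least $n$. To obtain
span exactly $n$, replace everything after layer $n$ by disjoint paths, one from
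each node of that layer, and let each path inherit the colour of its first node.
Winning tubes extend along these paths with unchanged width.

\begin{thm}\label{thm:layered}
There is a deterministic algorithm that receives integers $4\le n\le w$, local
access to a layered arena, a node $u$ of layer $0$, and an oracle for a
colouring of layer $n$, and returns $\wp$ whenever $\wp$ has a winning tube from
$u$ of span $n$ and width $w$. On every input it stops within
\[
  2^{2^{O(\sqrt{\log n\,\log\log w}\,+\,\log\log w)}}
\]
steps.
\end{thm}

\section{Parity games}\label{sec:parity}

Theorem~\ref{thm:layered} tolerates a width that is quasipolynomial in $p$, but
with a span of $p^{\log p}$ it would give nothing. We therefore need an
automaton that has few states and also recognises the winner quickly.
Time-bounded separating automata were introduced by Kozachinskiy and
Vyalyi~\cite{KV19}, who proved lower bounds for them. Our automaton tracks
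sequences of positions of the kind used by Calude et al.~\cite{CJKLS17}. It does
so by merging summaries of blocks, following the logarithmic method of Bentley
and Saxe~\cite{BS80}.

\subsection{The algorithm}

Let $x_1\dots x_n$ be a word of priorities. An \emph{even chain} of \emph{size}
$r\ge1$ is a sequence of indices $i_1<\dots<i_r$ such that
$\max(x_{i_j+1},\dots,x_{i_{j+1}})$ is even for every $j<r$. Odd chains are
defined likewise. The \emph{head} of a chain is $\max(x_1,\dots,x_{i_1})$, and
its \emph{tail} is $\max(x_{i_r+1},\dots,x_n)$, an empty maximum being $0$. The
\emph{profile} of an even chain consists of its head, its size, and its tail.

Order the nonnegative integers by their value to Even:
\[
  \dots\prec5\prec3\prec1\prec0\prec2\prec4\prec\cdots.
\]
The even numbers form an upward closed set. Moreover, $x\preceq x'$ implies
$\max(x,z)\preceq\max(x',z)$. Indeed, the numbers $0,\dots,z$ form an interval
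of this order, and $x\mapsto\max(x,z)$ collapses that interval to one of its
ends and fixes everything else.

A \emph{summary} of a word consists of its largest priority $d$ and a set of
profiles of even chains of the word, each of which has head $d$ or tail $d$. The
summary of a single letter $x$ contains the profile $(x,1,0)$. Summaries of
sixteen consecutive words are \emph{merged} as follows, where $d$ is the largest
priority of their concatenation.
\begin{enumerate}
\item Consider all ways of selecting a nonempty set of these words and one
stored profile from each. The \emph{link} between two consecutive selected
profiles is the maximum of the tail of the first, the head of the second, and
the largest priorities of the words between them. If all links are even, the
selected chains join into an even chain of the concatenation. Compute its
profile, which is determined by the summaries.
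\item Discard the profiles that have neither head $d$ nor tail $d$.
\item For each $j$, consider the remaining profiles with size in
$[2^j,2^{j+1})$. Among those with tail $d$, keep one with a $\preceq$-greatest
head. Among those with head $d$, keep one with a $\preceq$-greatest tail. Ties
are broken by a fixed rule.
\end{enumerate}

Given $p\ge4$, let $n$ be the least power of $16$ greater than $p^4$. The
automaton reads $n$ priorities, and its state is a list of summaries. It appends
the summary of each new letter. Whenever the last sixteen summaries describe
words of equal length, it merges them. After $n$ letters one summary remains,
and the automaton \emph{accepts} if it contains a profile of size greater
than~$p$.

For a vertex $v_0$ of a parity game, form the layered arena with nodes
$(t,v,\sigma)$, where $t$ is the layer, $v$ is a vertex, and $\sigma$ is a state
of the automaton. This node has the owner of $v$. For each successor $v'$ of $v$
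it has the successor $(t+1,v',\sigma')$, where $\sigma'$ results from $\sigma$
by reading $\pi(v')$. A node of layer $n$ is coloured Even if its state accepts,
and Odd otherwise. Our algorithm applies Theorem~\ref{thm:layered} to the node
of layer $0$ formed by $v_0$ and the empty list, with a width
$w=2^{O(\log^3p)}$ determined below.

\subsection{Correctness}

A summary has \emph{loss} $F$ if, for every even chain of the word, with profile
$(x,r,z)$, it stores a profile $(x',r',z')$ with $x'\succeq x$, $z'\succeq z$,
and $r'\ge r/F$.

\begin{lem}\label{lem:merge}
Merging summaries of loss $F$ gives a summary of loss $4F$.
\end{lem}

\begin{proof}
Take an even chain of the concatenation. Replace its part in each of the sixteen
words, if nonempty, by a stored profile as in the definition of loss. The links,
the head, and the tail do not decrease in $\preceq$, so the links stay even.
Hence the profiles of Step~1 have loss $F$.

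Now take a selection accepted in Step~1, and fix one of the sixteen words that
contains $d$. Let the \emph{left part} consist of the profiles selected from
earlier words, together with the profile selected from this word if there is one
and its tail is $d$. The other selected profiles form the \emph{right part}. A
profile of the fixed word that goes to the right part has head $d$. Thus, as
chains of the concatenation, a nonempty left part has tail $d$, and a nonempty
right part has head $d$.

If one part is empty, the whole selection survives Step~2. Otherwise the link
between the two parts equals $d$. So $d$ is even, and it is $\preceq$-greatest
among $0,\dots,d$. Each part is itself a selection that survives Step~2, and its
head and tail are at least as good as those of the whole. One of the parts has
at least half the size. After Step~2 the loss is therefore $2F$, and Step~3
costs at most another factor of $2$.
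\end{proof}

\begin{lem}\label{lem:aut}
Let $D$ be a dominion of size at most $p$, and fix a positional winning strategy
of its player that stays in $D$. Let $v_0v_1\dots v_n$ be a path in $D$ that
follows this strategy. The automaton accepts $\pi(v_1)\dots\pi(v_n)$ if $D$ is a
dominion of Even, and rejects it if $D$ is a dominion of Odd.
\end{lem}

\begin{proof}
In a chain of size greater than $p$, two indices carry the same vertex. The
closed walk between them can be repeated forever in accordance with the
strategy, and its largest priority has the parity of the chain.

If $D$ belongs to Odd, all even chains thus have size at most $p$. Every stored
profile is that of an actual even chain, so the automaton rejects.

If $D$ belongs to Even, all odd chains have size at most $p$. As in the usual
proof of the Erd\H os--Szekeres theorem, label each index by the sizes of a
largest even chain and a largest odd chain ending there. For indices $i<j$, one
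of the two chains ending at $i$ extends to $j$. So the $n$ labels are distinct,
and there is an even chain of size at least $n/p$. By Lemma~\ref{lem:merge}, the
final summary has loss $4^{\log_{16}n}=\sqrt n$. It therefore stores a profile
of size at least $\sqrt n/p>p$, and the automaton accepts.
\end{proof}

\subsection{Analysis}

We have $n\le16p^4$. A state contains $O(\log p)$ summaries, each with
$O(\log p)$ profiles. Along paths in a fixed set of at most $p$ vertices, every
number in the state is either at most $n$ or one of at most $p$ priorities. Such
paths therefore reach only $2^{O(\log^3p)}$ states. Take $w=2^{O(\log^3p)}$ to be
at least $n$ and at least $p$ times this bound.

Suppose that $v_0$ lies in a dominion of $\wp$ of size at most $p$. The nodes of
layers $0,\dots,n$ that can be reached under a positional strategy as in
Lemma~\ref{lem:aut} form a tube of $\wp$ of width $w$. By that lemma the tube is
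winning, so the algorithm returns $\wp$. Each access to the layered arena costs
$p^{O(1)}$ steps. Since $\log n=O(\log p)$ and $\log\log w=O(\log\log p)$,
Theorem~\ref{thm:layered} gives our main result.

\begin{thm}\label{thm:parity}
There is a deterministic algorithm that receives an integer $p\ge4$, local
access to a parity game, and a vertex $v_0$, and returns a player. If $v_0$ lies
in a dominion of $\wp$ with at most $p$ vertices, it returns $\wp$. On every
input it stops within
\[
  2^{2^{O(\sqrt{\log p\,\log\log p})}}=2^{p^{o(1)}}
\]
steps. The implied constant is absolute.
\end{thm}

Two consequences are worth spelling out.
\begin{itemize}
\item Every answer is informative, even without a promise. If the algorithm
returns Even, then Odd has no dominion of size at most $p$ containing $v_0$, and
symmetrically.
\item Suppose that local access is implemented by Boolean circuits of total size
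$M$, and that the initial vertex is promised to lie in a dominion of size at
most $M^c$, for a fixed $c$. Then its winner can be computed in time
$2^{M^{o(1)}}$, although the game may have exponentially many vertices and
priorities.
\end{itemize}

\section{An application to interpolation}\label{sec:interp}

In \emph{resolution over parities}~\cite{IS20}, a line is a disjunction of
affine equations over $\mathbb F_2$. A refutation of a CNF formula is a sequence
of lines ending with the empty disjunction. Each line is a clause of the
formula, or a semantic consequence of one earlier line, or is $E\vee E'$ for
earlier lines $E\vee(f=0)$ and $E'\vee(f=1)$. Lines may be reused freely. The
\emph{size} $S$ is the total bit length of the formula and the refutation.

Consider a refutation of $F(x,y)\wedge G(x,z)$, where $x,y,z$ are disjoint
tuples of variables. The \emph{interpolation problem}~\cite{Kra97} is, given
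values for $x$, to name one of $F$ and $G$ that is unsatisfiable under these
values. Such refutations are known to yield dag-like communication protocols
with equality tests; see Folwarczn\'y~\cite{Fol22}. We read this protocol as an
exponentially large game in which satisfying assignments give narrow tubes.

\begin{thm}\label{thm:interp}
Given a refutation of $F(x,y)\wedge G(x,z)$ of size $S\ge4$ in resolution over
parities, and values for $x$, one can solve the interpolation problem
deterministically in time
$2^{2^{O(\sqrt{\log S\,\log\log S})}}=2^{S^{o(1)}}$.
\end{thm}

\begin{proof}
Substitute the values for $x$. A line $E$ is then false exactly on the solutions
of a linear system $M_Ey+M'_Ez=g_E$. For each derived line $E$ there are an
affine form $f=f_1(y)+f_2(z)$ and earlier lines $E_0,E_1$ such that every
assignment that falsifies $E$ and has $f=i$ falsifies $E_i$. For a consequence
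of a single line, take $f=0$ and let $E_0=E_1$ be that line.

A \emph{position} is a pair $(E,\sigma)$ for which both of the sets
\[
  Y=\{y:M_Ey=\sigma\},\qquad Z=\{z:M'_Ez=g_E+\sigma\}
\]
are nonempty. Every pair in $Y\times Z$ falsifies $E$. Play starts at the empty
disjunction, with the empty vector $\sigma$.

At a derived line, Even chooses a value that $f_1$ takes on $Y$, and then Odd
chooses a value that $f_2$ takes on $Z$. Let $Y'\subseteq Y$ and
$Z'\subseteq Z$ be the subsets with these values, and let $i$ be the sum of the
two values. The system of $E_i$ holds throughout the nonempty product
$Y'\times Z'$. Hence $M_{E_i}y$ has a constant value $\sigma'$ on $Y'$, and play
moves to $(E_i,\sigma')$. This is a position, because its two sets contain $Y'$
and $Z'$. All moves can be computed by Gaussian elimination.

At a clause of the formula, play stays where it is. Adding a move counter gives
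a layered arena in which every play is at such a clause after $n=2S$ moves.
Colour the clauses of $F$ Odd, and the remaining clauses Even.

Suppose that $y^*$ satisfies $F$. If Even always chooses $f_1(y^*)$, then
$y^*\in Y$ throughout the play. Play cannot reach a clause of $F$, and
$\sigma=M_Ey^*$ is determined by the line. Symmetrically, if $z^*$ satisfies
$G$, then Odd can maintain $z^*\in Z$. Play then cannot reach a clause of $G$,
and $\sigma=g_E+M'_Ez^*$ is again determined by the line. In either case a line
contributes at most one position and two intermediate nodes to each layer. So
the player in question has a winning tube of width $3S$.

Apply Theorem~\ref{thm:layered} with $n=2S$ and $w=3S$. If it returns Even, then
$G$ is unsatisfiable. If it returns Odd, then $F$ is unsatisfiable.
\end{proof}

\section{Conclusion}

Separating small dominions was introduced in~\cite{Par19,LPSW22} as an induction
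hypothesis on the way to solving a whole game. We have shown that, under local
access, it is also a much easier problem than detecting small dominions. The
first takes $2^{p^{o(1)}}$ steps, and the second needs $2^{\Omega(p)}$.

Several earlier ideas exploit the fact that certificates for opposite answers
must meet. Blum and Impagliazzo~\cite{BI87} use it to bound the number of queries
to an input in terms of certificate sizes, but their procedure has to find small
certificates, which is the expensive task here. Proof-number
search~\cite{AMH94} uses it on game trees, where the sizes of certificates can
be computed by sums and minima. When different plays can reach the same
position, these sums count shared parts repeatedly, and can be exponentially too
large. Our cuts take coordinatewise maxima instead, so that a shared position is
paid for once.

For resolution over parities, we do not know of an earlier general upper bound
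for interpolation below $2^{S^{\Omega(1)}}$. Our interpolants are not claimed to
be monotone, and they give no unconditional lower bound on the size of proofs.

We did not reach a quasipolynomial bound in $p$, and the nested optimisation
problems make the algorithm impractical. Each application of
Lemma~\ref{lem:step} multiplies $\log N$ by $O(\log w)$, because the parameter
$R$, and with it the exponent $s$, depends on the number of questions asked at
the previous level. Whether small dominions can be separated locally in time
quasipolynomial, or even polynomial, in $p$ remains open.

\end{document}
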